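# A Short Convergence Proof for Adaptive Visual Tracking Without Image-Space Velocity Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of H. Wang's convergence theorem for observer-based visual tracking with uncertain camera, kinematic, and dynamic parameters. We show that the three adaptation laws form a single gradient law for a scalar function that is affine in the parameters. The controller supplies the value of this function at the estimated parameters, and the plant supplies its value at the true ones. One Lyapunov inequality follows from these two values, so neither the closed-loop error equations nor a cascade argument is needed. The hypotheses are those used in the original proof: uniformly positive depths, bounded model coefficients and reference signals, and bounded inverses of the estimated depth and Jacobian matrices. Under them, the image-space position and velocity errors tend to zero if the observer gain $\alpha$ and the tracking gain $\gamma$ satisfy $\alpha>\gamma/4$, which includes the original range $\alpha>\gamma/3$.

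**Index Terms.** Visual tracking, adaptive control, time-varying depth, Lyapunov analysis.

## I. Introduction

A camera allows a manipulator to correct its motion from what it sees. The control error may be formed from a reconstructed Cartesian position or directly in the image [1], and the second choice is attractive when the camera is uncalibrated. Its main analytical difficulty is that the image velocity of a feature point is obtained by dividing by a depth that is unknown and changes with the motion [2].

Adaptive methods have been extended to this setting in stages. The controller of Slotine and Li [3] compensates for uncertain dynamics, and Cheah, Liu, and Slotine added adaptation to uncertain kinematics [4] and to time-varying depth [5]. The tracking controllers in [4], [5] use the image-space velocity, which is noisy in practice. An observer that replaces it in the case of constant depth appears in [6]. Wang [7] designed an observer-based scheme for time-varying depth, with separate adaptation laws for the depth, kinematic, and dynamic parameters, and proved that its tracking errors converge.

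However, the analysis in [7] is lengthened by three features: 1) the error equations are brought to regressor form by repeatedly expanding products of the true depth and the inverse of its estimate; 2) the cancellation of the parameter errors is checked law by law; 3) the closed loop is treated as a cascade, with one Lyapunov-like function for the dynamics and a second function containing an integral that must be bounded by means of the first. The related passivity-based study [8], in which the image-space velocity is available, also proceeds through error equations and a cascade. We know of no shorter proof of the theorem of [7] in the literature.

In this paper, we prove that theorem without these three steps. We hold all closed-loop signals fixed and regard the observer, reference velocity, and torque equations as residuals depending on a free parameter vector. The inverse of the estimated depth is then merely part of a fixed signal, and each residual is affine. The adaptation laws turn out to follow the gradient of one weighted sum of the residuals, so it suffices to evaluate this sum at two points. Comparing a function at the estimated and true parameters is the mechanism of Fradkov's speed-gradient method [9], [10], and implicit models that are linear in the parameters were considered by Pomet and Praly [11]. Our contribution is to find the affine function that underlies the scheme of [7]. The controller is unchanged, as are the boundedness and nonsingularity hypotheses on which its analysis rests.

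## II. Kinematics and Dynamics

Consider a manipulator with joint position $q\in R^n$, carrying $m$ feature points that are seen by a fixed pinhole camera. Let $x\in R^{2m}$ collect their image positions and $z(q)\in R^m$ their depths, and put $Z(q)=\mathrm{diag}[z_1I_2,\dots,z_mI_2]$. The kinematics and dynamics are [2], [7]

$$Z(q)\dot x=J(q,x)\dot q,\tag{1}$$

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\tag{2}$$

where $\tau$ is the joint torque. For $u=[u_1^T,\dots,u_m^T]^T\in R^{2m}$, the Jacobian matrix has the form $J(q,u)=J_z^\perp(q)-\mathrm{diag}[u_1,\dots,u_m]\,\partial z/\partial q$. Thus $J(q,u)\dot q=J_z^\perp\dot q-\dot Zu$, and (1) gives

$$J(q,u)\dot q=Z\dot x+\dot Z(x-u)\qquad\text{for every }u.\tag{3}$$

The unknown constant vector $a=(a_z,a_z^\perp,a_d)$ consists of the depth, depth-rate-independent kinematic, and dynamic parameters. For any vector $b=(b_z,b_z^\perp,b_d)$ of the same size, $Z_b$ and $J_b$ denote $Z$ and $J$ with $b$ in place of $a$. The model has the following standard properties [2], [5], [12].

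*Property 1:* There are known regressors, linear in each argument other than $q$, such that

$$Z_b(q)v=Y_z(q,v)b_z,\qquad J_b(q,u)\dot q=Y_z^\perp(q,\dot q)b_z^\perp-\bar Y_z(q,\dot q,u)b_z.$$

*Property 2:* $M$ is symmetric and uniformly positive definite, and $\dot M-2C$ is skew-symmetric.

*Property 3:* There is a known regressor $Y_d$ such that $M\dot\xi+C\xi+g=Y_d(q,\dot q,\xi,\dot\xi)a_d$ for every differentiable $\xi$.

All the model matrices and regressors are polynomials in their arguments other than $q$, with coefficients that are smooth functions of $q$. We denote the desired image trajectory by $x_d$ and make two assumptions.

*Assumption 1:* The depths are uniformly positive, and $x_d$, $\dot x_d$, $\ddot x_d$ are bounded.

*Assumption 2:* Along the motion, the coefficients just mentioned are bounded, and so are the first partial derivatives of the coefficients of $Z_b$ and $J_b$.

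*Remark 1:* Assumption 1 is stated in [7]. Assumption 2 is used there tacitly, for instance when boundedness of the estimated depth and Jacobian matrices and of their rates is inferred. It always holds for revolute joints, since the coefficients are then trigonometric polynomials.

## III. Convergence of the Observer-Based Adaptive Controller

In this section, we first recall the scheme of [7] and then prove its convergence. Let $\hat a=(\hat a_z,\hat a_z^\perp,\hat a_d)$ be the parameter estimate and $x_o$ the observer state. Write $\hat Z=Z_{\hat a}$ and $\hat J=J_{\hat a}$, and set

$$e=x-x_d,\qquad e_o=x_o-x,\qquad u_o=x+\frac{x_o-x_d}{2},\qquad u_r=\frac{x_o+x_d}{2}.$$

With constants $\alpha,\gamma>0$, the observer and the joint reference velocity are

$$\dot x_o=v_o-\alpha e_o,\qquad v_o=\hat Z^{-1}\hat J(q,u_o)\dot q,\tag{4}$$

$$\dot q_r=\hat J^{*+}\hat Zv_r,\qquad v_r=\dot x_d-\gamma(x_o-x_d),\tag{5}$$

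where $\hat J^*=\hat J(q,u_r)$ and $\hat J^{*+}=\hat J^{*T}(\hat J^*\hat J^{*T})^{-1}$. With $s=\dot q-\dot q_r$ and $Y_d=Y_d(q,\dot q,\dot q_r,\ddot q_r)$, the control and adaptation laws are

$$\tau=-\hat J^{*T}K\hat J^*s+Y_d\hat a_d,\tag{6}$$

$$\dot{\hat a}_z=\Gamma_z\left(Y_z^{*T}e_o-Y_z^{**T}e\right),\qquad \dot{\hat a}_z^\perp=\Gamma_z^\perp Y_z^{\perp T}(e-e_o),\tag{7}$$

$$\dot{\hat a}_d=-\Gamma_dY_d^Ts.\tag{8}$$

Here $K,\Gamma_z,\Gamma_z^\perp,\Gamma_d$ are arbitrary constant symmetric positive definite matrices, $Y_z^\perp=Y_z^\perp(q,\dot q)$, and

$$Y_z^*=Y_z(q,v_o)+\bar Y_z(q,\dot q,u_o),\qquad Y_z^{**}=Y_z(q,v_r)+\bar Y_z(q,\dot q,u_r).$$

*Remark 2:* These are exactly the laws of [7], where $e,e_o,v_r$ are called $\Delta x,\Delta x_o,\dot x_r$. There $v_o$ is written out as $\hat Z^{-1}\hat J(q,x)\dot q-\frac12\hat Z^{-1}\hat{\dot Z}(x_o-x_d)$, with $\hat{\dot Z}u=\bar Y_z(q,\dot q,u)\hat a_z$, and $Y_z(q,v_o)$ is split accordingly. The scheme is defined only while $\hat Z^{-1}$ and $\hat J^{*+}$ exist. The proof in [7] takes both to be bounded, and [7, Remark 6] proposes parameter projection for this purpose. We put this hypothesis in the statement of the theorem and treat projection in Remark 3.

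The only analytical result we quote is Barbalat's lemma [12]: *if $f$ is uniformly continuous on $[0,\infty)$ and $\int_0^tf$ has a finite limit as $t\to\infty$, then $f(t)\to0$.*

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $\alpha>\gamma/4$. Along every solution of (1), (2), (4)–(8) on which $\hat Z^{-1}$ and $\hat J^{*+}$ exist and are bounded, the errors $e$, $\dot e$, $e_o$, and $\dot e_o$ tend to zero as $t\to\infty$.

*Proof:* Since $\alpha>\gamma/4$ and $Z$ is uniformly positive definite, there is a constant $c>0$ such that

$$\begin{aligned}Q&:=\alpha e_o^TZe_o+\gamma e^TZ(e+e_o)\\&=\gamma\left(e+\tfrac12e_o\right)^TZ\left(e+\tfrac12e_o\right)+\left(\alpha-\tfrac\gamma4\right)e_o^TZe_o\ \ge\ 2c\left(|e|^2+|e_o|^2\right).\end{aligned}$$

Choose a constant $\kappa>0$ with $\kappa K\ge I/(4c)$, and put $w=\hat J^*s$.

*1) One gradient law.* Fix a time $t$ and hold every signal at its value at that time, including those computed from $\hat a$. Define three affine functions of a free vector $b$ by the first column of the following table.

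| Residual | Value at $b=\hat a$ | Value at $b=a$ |
|---|---|---|
| $r_1(b)=Z_bv_o-J_b(q,u_o)\dot q$ | $0$ | $Z(\dot e_o+\alpha e_o)+\frac12\dot Z(e_o+e)$ |
| $r_2(b)=J_b(q,u_r)\dot q-Z_bv_r$ | $w$ | $Z\big(\dot e+\gamma(e+e_o)\big)+\frac12\dot Z(e-e_o)$ |
| $r_3(b)=\tau-Y_db_d$ | $-\hat J^{*T}Kw$ | $M\dot s+Cs$ |

The second column restates the controller (4)–(6). The third restates the plant: its first two entries are (3), with $u_o-x=\frac12(e_o+e)$ and $x-u_r=\frac12(e-e_o)$, and its last entry is (2) with Property 3. Let

$$L(b)=e_o^Tr_1(b)+e^Tr_2(b)+\kappa s^Tr_3(b).$$

By Property 1, the gradients of $L$ with respect to $b_z$, $b_z^\perp$, and $b_d$ are

$$Y_z^{*T}e_o-Y_z^{**T}e,\qquad Y_z^{\perp T}(e-e_o),\qquad -\kappa Y_d^Ts.$$

Hence (7) and (8) say that $\dot{\hat a}=\Gamma\nabla L$, where $\Gamma=\mathrm{diag}[\Gamma_z,\Gamma_z^\perp,\Gamma_d/\kappa]$. Since $L$ is affine, the function $P=\frac12(\hat a-a)^T\Gamma^{-1}(\hat a-a)$ satisfies

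$$\dot P=(\hat a-a)^T\nabla L=L(\hat a)-L(a).\tag{9}$$

*2) Two evaluations.* The table gives

$$L(\hat a)=e^Tw-\kappa w^TKw\le|e||w|-\frac{|w|^2}{4c}\le c|e|^2,$$

$$L(a)=\dot E+Q,\qquad\text{where } E=\tfrac12\left(e_o^TZe_o+e^TZe+\kappa s^TMs\right).$$

In the second line, the terms $\frac12e_o^T\dot Ze$ and $-\frac12e^T\dot Ze_o$ cancel, and $s^TCs=\frac12s^T\dot Ms$ by Property 2. Therefore, by (9),

$$\frac{d}{dt}(E+P)=L(\hat a)-Q\le-c\left(|e|^2+|e_o|^2\right).\tag{10}$$

Thus $e,e_o,s,\hat a$ are bounded, and $|e|^2+|e_o|^2$ is integrable.

*3) Passage to the limit.* Let $\mathcal B$ be the class of bounded Lipschitz functions of time. It is closed under sums and products, and under matrix inversion when the inverse is bounded.

By (5), $\dot q=s+\dot q_r$ is bounded. Then (1), (4), and (7) show that $x,x_o,\hat a_z,\hat a_z^\perp$ lie in $\mathcal B$. So do $x_d$, $\dot x_d$, and the coefficients of $Z_b$ and $J_b$, by Assumptions 1 and 2. As $(\hat J^*\hat J^{*T})^{-1}=(\hat J^{*+})^T\hat J^{*+}$ is bounded, (5) gives $\dot q_r\in\mathcal B$. Hence $\tau$ is bounded, (2) gives $\dot q\in\mathcal B$, and (1) and (4) give $\dot e,\dot e_o\in\mathcal B$.

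Barbalat's lemma applied to $|e|^2+|e_o|^2$ yields $e,e_o\to0$. Applied next to $\dot e$ and $\dot e_o$, it yields $\dot e,\dot e_o\to0$. $\blacksquare$

*Remark 3:* The proof also covers projection and the continuation of solutions.

1. The laws (7) may be modified by the standard projection onto convex sets containing the true parameters [13]. This does not increase $\dot P$, and it keeps bounded update rates bounded. Then (9) becomes $\dot P\le L(\hat a)-L(a)$ almost everywhere, and the bound (10) and Step 3 are unaffected.

2. Steps 1 and 2 use only the existence of $\hat Z^{-1}$ and $\hat J^{*+}$. Suppose that $q$ stays in a compact set (with angles taken modulo $2\pi$). Suppose also that $\hat a$ stays in a closed set on which $Z_b(q)$ is invertible and $J_b(q,u)$ has full row rank, for these $q$ and all $u$. Since (10) bounds $\hat a$ and $u_r$, both inverses are then bounded by compactness. The rank assumptions that [7] places on the true Jacobian serve to make such nonsingularity attainable, and are not otherwise needed.

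3. The estimates hold on any interval of existence. Under the hypotheses of Theorem 1, the state therefore remains, over any finite time, in a compact subset of the region where the equations are defined. Finite escape is thus excluded.

*Remark 4:* The relation to the original proof is as follows, with equation numbers taken from the arXiv version of [7].

1. The table and the identity (9) replace the derivation of the error system [7, (19)–(23), (28), (33), (34)] and the subsequent cancellation of the parameter errors. That system is the difference of the last two columns of the table. Keeping the columns apart makes each entry a direct substitution, and the product $Z\hat Z^{-1}$ never arises.

2. The single inequality (10) replaces the two-stage argument built on the quasi-Lyapunov function [7, (35)–(38)]. The weight $\kappa$ belongs to the analysis only and places no restriction on $K$. Its freedom accounts for the constant $1/4$, which could also be reached in [7] by retuning Young's inequality. We do not claim that $\alpha>\gamma/4$ is necessary for convergence.

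3. The quadratic terms of $E+P$ are those of [7], where the depth-weighted terms go back to [2] and the inertia-weighted term to [3]. Adding Lyapunov functions with a large weight is a standard device, and Step 3 is a condensed form of the usual boundedness argument, which [7] also uses.

## IV. Conclusion

In this paper, we have shown that the three adaptation laws of Wang's visual tracking scheme follow the gradient of one affine function. Its value at the true parameters is the rate of change of an energy plus a positive quadratic form, and its value at the estimates is dominated by that form. Under the boundedness and nonsingularity hypotheses of the original analysis, this proves convergence of the image-space tracking and observation errors, and of their rates, for $\alpha>\gamma/4$. Since the controller is unchanged, we refer to [7] for simulation results.
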